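# The Price of Conservatism in Software Reliability Assessments Using Finitely Many Prior Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative Bayesian inference accepts software only when every prior consistent with an assessor's stated beliefs would accept it. This costs extra testing. We determine how many beliefs must be stated, and which ones, to keep the cost within a prescribed tolerance for every number of observed failures. With $n$ optimally chosen beliefs, the worst relative increase in testing is $\exp(-(\pi+o(1))\sqrt{n/2})$. The exponent is the same for Bernoulli and Poisson failure processes, for predictive requirements and confidence bounds, and for all priors with a positive Lipschitz density near the reliability threshold. An explicit questionnaire about hypothetical test outcomes attains it and tolerates imprecise answers. Interval probabilities, the customary form of belief, achieve only order $1/n$.

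## 1 Introduction

An assessor of safety-critical software can rarely defend a complete prior distribution for its failure probability. *Conservative Bayesian inference* (CBI) asks for less. The assessor states finitely many beliefs, and the software is accepted only if every prior that agrees with them gives an acceptable posterior (see Bishop et al. 2011, Strigini and Povyakalo 2013).

This caution is paid for in testing. Salako and Muhammad (2025) replaced the uniform prior in the stopping rule of Littlewood and Wright (1997) by three of its interval probabilities. The required number of test demands grew by factors between about 5 and 11. They left open how a partial specification is best elicited. If an assessor can afford to justify $n$ beliefs, *which* should they be, and *how much* extra testing is then unavoidable?

To formalize this, let $\theta\in[0,\infty)$ be the unknown parameter, and let the likelihood of $r$ failures be
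$$g_{r,k}(\theta)=A(\theta)^r e^{-k\theta}.$$
For on-demand software, $x=A(\theta)=1-e^{-\theta}$ is the probability of failure on demand (*pfd*), and $k$ counts successes. For continuously operating software, $A(\theta)=\theta$ is a Poisson failure rate, and $k$ is operating time. We treat $k$ as real in both models.

A *requirement* asks that the posterior mean of a bounded, non-decreasing function $w$ be at most zero. It has a threshold $\theta_*>0$ and is of one of two kinds.

* **(R1)** $w$ is $C^2$ near $\theta_*$, with $w(\theta_*)=0<w'(\theta_*)$. For example, $w=1-\alpha-e^{-m\theta}$ asks for probability at least $1-\alpha$ of surviving $m$ future demands. Allowing a fixed number of future failures also gives this kind.
* **(R2)** $w=\mathbf 1_{\theta>\theta_*}-\alpha$, with $0<\alpha<1$. This asks for confidence at least $1-\alpha$ in the bound $\theta\le\theta_*$.

After $r$ failures, a prior $Q$ and a collection $\mathcal C$ of priors respectively require
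$$k_Q(r)=\inf\Big\{k>0:\int w\,g_{r,k}\,dQ\le0\Big\},\qquad k_{\mathcal C}(r)=\sup_{Q\in\mathcal C}k_Q(r).$$

Let $P$ be the prior that a complete elicitation would produce. We assume that $P$ has a positive Lipschitz density near $\theta_*$, and that $\int w\,dP>0$, so that some testing is needed. Elsewhere $P$ is arbitrary. In particular, it may give positive probability to fault-freeness.

A *belief* is a constraint $\int\psi\,dQ\in I$ that $P$ satisfies, where $\psi$ is a $P$-integrable Borel function and $I\subseteq\mathbb R$. It is an *interval belief* if $\psi$ is the indicator of an interval. A list of beliefs defines the collection $\mathcal C$ of all priors satisfying them. The list *meets the tolerance* $\tau$ if
$$k_{\mathcal C}(r)\le k_P(r)+\tau(r)\qquad\text{for all } r=0,1,2,\ldots \tag{1}$$
Our problem is to find the least number $N(\tau)$ of beliefs, and the least number $N_{\rm int}(\tau)$ of interval beliefs, that achieve (1).

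Earlier work mostly takes $\mathcal C$ as given. Worst-case priors are characterized by Betrò et al. (1994) and by Salako and Muhammad (2025, 2026). The last two papers also establish convergence under refinement of a partition, for fixed data. Brutti et al. (2008) compute sample sizes for a given class of priors, and Owhadi et al. (2015) show that finitely many constraints can leave a posterior completely undetermined. Closest in aim is interactive robust analysis, which uses sensitivity calculations to guide further elicitation (see Liseo et al. 1996, Moreno et al. 1996). We know of no earlier optimal rate for problem (1).

This paper: **i)** determines $N(\tau)$ asymptotically, including its leading constant; **ii)** gives an optimal list of beliefs that is stable under imprecision; **iii)** determines the order of $N_{\rm int}(\tau)$, and the limiting cost of the specifications of Salako and Muhammad (2025). Section 2 states the results, and Section 3 discusses their meaning and scope.

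## 2 Results

Throughout, $L\ge2$, and $\tau:[0,\infty)\to(0,\infty]$ is any non-decreasing function with
$$\tau(r)\ge e^{-L}(r+1).$$
Positive constants $c,C$, and the constants in $O(\cdot)$, depend only on the model, $w$ and $P$. Define
$$\mathcal A(\tau)=\frac2{\pi^2}\int_1^\infty\log^+\!\Big(\frac{\sqrt r}{\tau(r)}\Big)\frac{dr}r,\qquad 
\mathcal S(\tau)=\frac1{\tau(0)}+\int_1^\infty\frac{\sqrt r}{\tau(r)}\,\frac{dr}r .$$

**Theorem 1.** $N(\tau)=\mathcal A(\tau)+O(L^{11/6})$.

*Proof.* See Appendix C, Supplementary Material. ∎

The optimal beliefs are mostly answers to one kind of question: "Had there been $r$ failures, how much testing would convince you?" The answer $k$ is the belief $\int w\,g_{r,k}\,dQ=0$.

**Theorem 2.** *For all sufficiently large $L$, there are $O(L)$ intervals and an explicit set $\mathcal R$ of $\mathcal A(\tau)+O(L^{11/6})$ failure counts with the following property. Suppose $Q$ gives each interval its $P$-probability to within a factor of two, and that, for some $\delta\ge0$,*
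$$|k_Q(r)-k_P(r)|\le\delta(r+1)\qquad\text{for } r\in\mathcal R .$$
*Then, for every integer $r\ge0$,*
$$k_Q(r)\le k_P(r)+\tau(r)+C\delta(r+1)\log L .$$
*The set $\mathcal R$ depends only on $\tau$ and $L$.*

*Proof.* See Appendix B, Supplementary Material. ∎

For interval beliefs, the logarithm in the integrand is lost.

**Theorem 3.** $c\,\mathcal S(\tau)-CL\le N_{\rm int}(\tau)\le C\,\mathcal S(\tau)+CL$.

*Proof.* See Appendix D, Supplementary Material. ∎

Call $\sup_r k_{\mathcal C}(r)/k_P(r)-1$ the *price of conservatism* of $\mathcal C$. Let $\rho_n$ be its infimum over lists of $n$ beliefs, and $\rho_n^{\rm int}$ its infimum over lists of $n$ interval beliefs.

**Corollary 1.** *As $n\to\infty$,*
$$\rho_n=\exp\Big(-\pi\sqrt{n/2}+O(n^{5/12})\Big),\qquad \rho_n^{\rm int}=\Theta(1/n).$$

*Proof.* Appendix A gives $c(r+1)\le k_P(r)\le C(r+1)$. So a price of $e^{-L}$ corresponds, up to constant factors, to $\tau(r)=e^{-L}(r+1)$. For this tolerance, $\mathcal A=2L^2/\pi^2+O(L)$ and $\mathcal S=(1+\pi/2)e^L$. Apply Theorems 1 and 3 and solve for $L$. ∎

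**Corollary 2.** *To ensure $\lceil k_{\mathcal C}(r)\rceil\le\lceil k_P(r)\rceil+1$ for all $r\le R$, the least number of beliefs is*
$$\frac{(\log R)^2}{2\pi^2}+O\big((\log R)^{11/6}\big),$$
*and the least number of interval beliefs is $\Theta(\sqrt R)$.*

*Proof.* The condition follows from tolerance $1$ on $[0,R]$ and implies tolerance $2$ there. Take $\tau=\infty$ beyond $R$ and $L=\log(R+1)$. ∎

**Corollary 3.** *Fix finitely many requirements with distinct thresholds, each satisfying our assumptions, with tolerances $\tau_i$ as above. The least number of beliefs that meets all the tolerances is $\sum_i\mathcal A(\tau_i)+O(L^{11/6})$.*

*Proof.* See Appendix C, Supplementary Material. ∎

The last two results concern on-demand software with $w=1-\alpha-(1-x)^m$. The threshold pfd is $x_*=1-(1-\alpha)^{1/m}$.

**Proposition 1.** *Let $\mathcal C$ prescribe positive probabilities for the pfd intervals cut out by $0=y_0<\cdots<y_n=1$. If $y_j<x_*<y_{j+1}$ with $j\ge2$, then*
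$$\lim_{r\to\infty}\frac{k_{\mathcal C}(r)}r=\frac{\log(x_*/y_{j-1})}{\log\big((1-y_{j-1})/(1-x_*)\big)}>\frac{1-x_*}{x_*}=\lim_{r\to\infty}\frac{k_P(r)}r .$$

**Proposition 2.** *Fix $m$, and let $\alpha$ vary so that $\theta_*$ covers a non-degenerate compact interval $T$ on which our assumptions hold. Every list of $n\ge1$ beliefs has price at least $c_T/n$ for one of these requirements, where $c_T>0$ does not depend on $n$ or on the list.*

*Proofs.* See Appendix E, Supplementary Material. ∎

## 3 Discussion

### 3.1 Belief Elicitation for Conservative Assessments

The lower bound in Theorem 1 allows the beliefs to be chosen with full knowledge of $P$. It therefore covers every adaptive elicitation procedure based on probabilities, quantiles, moments, conditional probabilities or hypothetical posteriors. Theorem 2 matches it to leading order, with a set of failure counts that does not depend on $P$.

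Questions about hypothetical data are the *device of imaginary results* of Good (1950); see also Winkler (1967). The answers are commonly used to fit a single prior. Here they serve only as constraints, and the guarantee holds for every prior satisfying them, including the discrete priors that are extremal in CBI.

The requirement must be known when the questions are chosen. By Proposition 2, a list that must serve a continuum of requirements cannot beat order $1/n$.

### 3.2 Properties of Optimal Specifications

When a test with $r$ failures is about to be passed, the posterior is concentrated within about $r^{-1/2}$ of the threshold. Changing the prior by a constant factor on that scale can move the stopping point by about $\sqrt r$. So $\sqrt r/\tau(r)$ is the precision needed on that scale. Interval beliefs pay for this precision linearly, while optimal beliefs pay for its logarithm. The constant $2/\pi^2$ arises because the stopping rule extends analytically to large complex $r$, in sectors that approach a half-plane.

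The contrast in Corollary 1 parallels that between polynomial and rational approximation of $|x|$ (Newman 1964). For relative tolerances, the spacing of $\mathcal R$ is a form of the tapered exponential clustering studied by Trefethen et al. (2021). Our upper bound uses sampling with a Gaussian multiplier (see Schmeisser and Stenger 2007).

Our lower bound uses the dimension argument of $n$-width theory (Pinkus 1985) and the Mellin diagonalization of the Laplace transform (McWhirter and Pike 1978). These tools do not apply directly, because the error in approximating our likelihood by a Laplace-type kernel can far exceed the quantities being bounded. We therefore make the comparison near the imaginary $r$-axis, where those quantities are much larger.

### 3.3 Practical Applications and Implications

Salako and Muhammad (2025) found numerically that the cost of conservatism persists as failures accumulate. Proposition 1 gives its exact limit. For their example with $m=46$, $\alpha=0.009895$ and $y_1=10^{-6}$, each failure asymptotically costs about $24{,}980$ demands under CBI, against $4{,}625$ under the uniform prior. The limiting ratio is $5.40$ for all three of their choices of $y_2$. Their tabulated ratios at $r=9$ range from $5.31$ to $5.54$.

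Corollary 1 shows that this cost can be made arbitrarily small, uniformly in $r$. A price of $\varepsilon$ needs asymptotically $(2/\pi^2)\log^2(1/\varepsilon)$ beliefs. By Theorem 2, relative errors in the answers are amplified by only $O(\log\log(1/\varepsilon))$.

### 3.4 Limitations and Future Work

The results are asymptotic. The error terms have not been optimized, and they do not identify the best three or four beliefs for a particular assessment. Corollary 1 concerns unrounded stopping points, while Corollary 2 concerns whole demands.

We count beliefs without modelling how hard each is to justify. Shape assumptions such as unimodality are not finite lists of beliefs and are not covered. Multiparameter models, where the threshold becomes a surface, remain open.

---

# SUPPLEMENTARY MATERIAL

**Appendix A:** Analytic continuation of the stopping rule.
**Appendix B:** Proof of Theorem 2.
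**Appendix C:** Proofs of Theorem 1 and Corollary 3.
**Appendix D:** Proof of Theorem 3.
**Appendix E:** Proofs of Propositions 1 and 2.

It suffices to prove Theorems 1 and 3 for large $L$, since the hypothesis on $\tau$ remains true when $L$ is increased.

## A Analytic continuation of the stopping rule

We use the coordinate $u=\theta-\theta_*$. Under (R1), put $\gamma=1$ and $w_0(u)=w'(\theta_*)u$. Under (R2), put $\gamma=0$ and $w_0=w$. In both cases $|w|\le C|u|^\gamma$.

Fix $u_0\in(0,\min\{1,\theta_*\})$ so small that, on $|u|\le u_0$, the density $p$ of $P$ is Lipschitz and
$$p\ge p_0>0,\qquad |w|\ge c|u|^\gamma,\qquad |w-w_0|\le C|u|^{\gamma+1}.$$

Let $\kappa=(\log A)'(\theta_*)$ and $D(u)=\kappa u-\log\big(A(\theta_*+u)/A(\theta_*)\big)$. Since $(\log A)''<0$, the function $D$ is convex, and for some $\sigma>0$,
$$D(u)=\tfrac12\sigma^2u^2+O(|u|^3)\ \text{ on }|u|\le u_0,\qquad D(u)\ge c\min\{u^2,|u|\}\ \text{ everywhere}.$$
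Acceptance is decided by the sign of
$$G_Q(r,k)=\int\frac{w\,g_{r,k}}{g_{r,k}(\theta_*)}\,dQ=\int w\,e^{-rD(u)-(k-\kappa r)u}\,dQ .$$
Because $uw\ge0$ and $A$ is increasing, $G_Q$ is non-increasing in $k$ and non-decreasing in $r$. If $Q$ has mass in $[-u_0,0)$, it decreases strictly to $-\infty$ as $k$ grows. Hence $0<k_P(0)\le k_P(r)<\infty$ and $G_P(r,k_P(r))=0$.

Put $u_i=2^{-i}u_0$. Call $Q$ *$h$-regular* if, for every $i\ge0$ with $u_i\ge h$,
$$Q[-u_i,u_i]\le2P[-u_i,u_i],\qquad Q[-u_i,-u_{i+1}]\ge\tfrac12P[-u_i,-u_{i+1}]. \tag{2}$$
For such a prior and every positive $t\ge h$, we have $Q[-t,t]\le Ct$, and
$$\int e^{-|u|/(2t)}\,dQ\le Ct,\qquad Q[-4t,-t]\ge ct\ \ \text{ if }t\le u_0/4. \tag{3}$$
The first bound follows by summing over the shells $jt\le|u|<(j+1)t$. The second holds because $[-4t,-t]$ contains some $[-u_i,-u_{i+1}]$.

Consider the entire function
$$\Phi(\beta)=p(0)\int_{\mathbb R}w_0(v)e^{-\sigma^2v^2/2-\beta v}\,dv .$$
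On the real line it has negative derivative and runs from $+\infty$ to $-\infty$. Let $\beta_0$ be its real zero, and put $B=|\beta_0|+2$.

For $0<\eta\le1$ and a large constant $C_0$, let
$$\Sigma_\eta=\{z:|\arg z|<\pi/2-\eta,\ |z|>e^{C_0/\eta}\}.$$
Define
$$K(z,\beta,u)=e^{-zD(u)-\beta\sqrt z\,u},\qquad K_0(z,\beta,u)=e^{-\sigma^2zu^2/2-\beta\sqrt z\,u},$$
with $K=0$ for $u\le-\theta_*$.

**Lemma 1.** *Let $z\in\Sigma_\eta$, $|\beta|,|\beta'|\le B$ and $v=\sqrt{|z|}\,|u|$. Then $|K|,|K_0|\le e^{C/\eta-2v}$. For $|u|\le u_0$,*
$$|wK(z,\beta,u)-w_0K_0(z,\beta',u)|\le e^{C/\eta-v}|u|^\gamma\big(|z|^{-1/2}+|\beta-\beta'|\big).$$
*Here $C$ does not depend on the sufficiently large constant $C_0$.*

*Proof.* We have $\operatorname{Re}z\ge\eta|z|/2$. For $K_0$, and for $K$ on $|u|\le1$, the exponent has real part at most $-c\eta v^2+Bv\le C/\eta-2v$. For $K$ on $|u|>1$, it is at most $(B-c\eta\sqrt{|z|})v\le-2v$.

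On $|u|\le u_0$ the two exponents differ by $O(v^3|z|^{-1/2}+v|\beta-\beta'|)$. Now use $|e^a-e^b|\le|a-b|\max\{|e^a|,|e^b|\}$ and $|w-w_0|\le C|u|^\gamma v|z|^{-1/2}$. ∎

It follows that
$$F_Q(z,\beta)=z^{(\gamma+1)/2}\int wK\,dQ$$
is holomorphic. By (3), if $Q$ is $h$-regular then
$$|F_Q|+|\partial_\beta F_Q|\le e^{C/\eta}\qquad(z\in\Sigma_\eta,\ |z|\le h^{-2},\ |\beta|\le B). \tag{4}$$

**Lemma 2.** *There is a holomorphic function $\beta(z)$ on $\bigcup_\eta\Sigma_\eta$ with $F_P(z,\beta(z))=0$ and*
$$|\beta(z)-\beta_0|\le e^{C/\eta}|z|^{-1/2}\le\tfrac12\quad\text{on }\Sigma_\eta .$$
*It is real for real $z$, and $k_P(r)=\kappa r+\beta(r)\sqrt r$ for large $r$.*

*Proof.* We have $p(0)z^{(\gamma+1)/2}\int_{\mathbb R}w_0K_0\,du=\Phi(\beta)$. This holds for $z>0$ by scaling, and for $\operatorname{Re}z>0$ by analytic continuation. Lemma 1 and the Lipschitz property of $p$ then give
$$|F_P(z,\beta)-\Phi(\beta)|\le e^{C/\eta}|z|^{-1/2},$$
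since the region $|u|>u_0$ contributes at most $e^{C/\eta}|z|e^{-u_0\sqrt{|z|}}$.

On a small fixed disc about $\beta_0$, we have $|\Phi(\beta)|\ge c|\beta-\beta_0|$. For large $C_0$, Rouché's theorem gives exactly one zero $\beta(z)$ in this disc. It is simple and satisfies the stated bound. It is holomorphic by the implicit function theorem, and real for real $z$ by uniqueness. Finally, $F_P(r,\beta)=r^{(\gamma+1)/2}G_P(r,\kappa r+\beta\sqrt r)$. ∎

In particular, $k_P(r)/r\to\kappa$, and $c(r+1)\le k_P(r)\le C(r+1)$. Define
$$H_Q(z)=F_Q(z,\beta(z)),\qquad Z_Q(r)=\frac{k_Q(r)-k_P(r)}{\sqrt r}.$$
Then $H_Q$ is linear in $Q$, and $H_P=0$. The next lemma shows that $H_Q$ controls the extra testing.

**Lemma 3.** *There is a constant $R_0$ such that, for $h$-regular $Q$ and integers $r\ge R_0$:*

1. *If $r\le h^{-2}$, then $Z_Q(r)\le C|H_Q(r)|$ and $|H_Q(r)|\le C|Z_Q(r)|$. Also, $H_Q(r)>0$ implies $Z_Q(r)>0$.*
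2. *If $r\ge h^{-2}\ge R_0$, then $k_Q(r)-k_P(r)\le Chr$.*

*Proof.* For part 1, put $t=r^{-1/2}$. For all real $\beta\ge-B$ we have $K\ge c$ on $[-4t,-t]$. So, by (3),
$$-\partial_\beta F_Q(r,\beta)=r^{(\gamma+2)/2}\int uwK\,dQ\ge c .$$
This gives the first inequality and the sign statement. If $|Z_Q(r)|\le1$, then $F_Q(r,\beta(r)+Z_Q(r))=0$, and the derivative bound in (4), with $\eta=1$, gives the second inequality. Otherwise, use $|H_Q(r)|\le C$.

For part 2, take $k=\kappa r+Mhr$ with $M\ge1$. Since $Mhr\ge1/h$, (3) shows that the region $u\ge0$ contributes at most $Ch^{\gamma+1}$ to $G_Q(r,k)$. The interval $[-4h,-h]$ contributes at most $-ch^{\gamma+1}e^{(M-C)rh^2}$, and the remainder is non-positive. Thus $G_Q(r,k)\le0$ for a large constant $M$. Also, $k_P(r)\ge\kappa r-B\sqrt r\ge\kappa r-Bhr$. ∎

## B Proof of Theorem 2

The proof has three steps: an interpolation inequality, the construction of $\mathcal R$, and the verification of the tolerance.

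**Step I: interpolation.**

**Lemma 4.** *There are absolute constants $c_0,C$ with the following property. Let $\frac12\le a\le2$, $\lambda\ge1$, $d\ge2$, $0<\Delta\le\frac12$ and $s\in\mathbb R$. Let $f$ be holomorphic near the rectangle $|\operatorname{Re}\zeta-s|\le d+1$, $|\operatorname{Im}\zeta|\le a$, and bounded there by $M$. For integers $\nu$ with $|\nu\Delta-s|\le d+1$, let $t_\nu$ be real with $|t_\nu-\nu\Delta|\le c_0\Delta/\log(d/\Delta)$. Then*
$$|f(s)|\le C\log(d/\Delta)\max_\nu|f(t_\nu)|e^{-\lambda(t_\nu-s)^2}+CMe^{\lambda a^2}\big(e^{-\pi a/\Delta}+e^{-\lambda d^2}\big),$$
*where the maximum is over nodes in the rectangle.*

*Proof.* Assume $s$ is not a node. Move the vertical sides to abscissae in $\Delta(\mathbb Z+\frac12)$ at distances between $d$ and $d+1$ from $s$. Taking the product over the enclosed grid points, put
$$S(\zeta)=\sin(\pi\zeta/\Delta)\prod_\nu\frac{\zeta-t_\nu}{\zeta-\nu\Delta}.$$
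Its enclosed zeros are the $t_\nu$, and they are simple.

For any $\zeta$, the sum of $|t_\nu-\nu\Delta|/|\zeta-\nu\Delta|$ over indices with $|\zeta-\nu\Delta|\ge\Delta/2$ is at most $Cc_0$, by comparison with a harmonic sum. For small $c_0$, the product of these factors therefore has modulus in $[\frac12,2]$. Consequently, $|S|\ge\frac12$ on the vertical sides, $|S|\ge ce^{\pi a/\Delta}$ on the horizontal sides, and
$$|S'(t_\nu)|\ge1/\Delta,\qquad |S(s)|\le C\min\{1,|s-t_\nu|/\Delta\}.$$

Apply the residue theorem to
$$\frac{S(s)f(\zeta)e^{-\lambda(\zeta-s)^2}}{(\zeta-s)S(\zeta)}.$$
The residue at $s$ is $f(s)$. The other residues give the first term, since $\sum_\nu\min\{1,\Delta/|s-t_\nu|\}\le C\log(d/\Delta)$. The boundary integral gives the second. ∎

**Step II: the questions.** Here and in Appendix C, put
$$E(s)=\log^+\frac{e^{s/2}}{\tau(e^s)},\qquad \ell=L^{5/6},\qquad\eta=L^{-1/2},\qquad B_j=[j\ell,(j+1)\ell]\quad(1\le j\le\lceil3L/\ell\rceil).$$
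Let $\overline E_j$ and $\underline E_j$ be the supremum and infimum of $E$ on $B_j$. We have $0\le E(s)\le(L-s/2)^+$, and $E(s)-s/2$ is non-increasing. So $E$ has variation $O(L)$ on $[0,\infty)$, and
$$\frac2{\pi^2}\sum_j\ell\,\overline E_j\quad\text{and}\quad\frac2{\pi^2}\sum_j\ell\,\underline E_j\quad\text{both equal}\quad\mathcal A(\tau)+O(L^{11/6}). \tag{5}$$

Add an initial block $B_0=[\frac32\log L,\ell]$, and choose parameters as follows.

| Block | $a$ | $\lambda$ | $d$ | $\Delta$ |
|---|---|---|---|---|
| $B_0$ | $1/2$ | $L$ | $2$ | $1/(2L)$ |
| $B_j$, $j\ge1$ | $\pi/2-2\eta$ | $1$ | $2\sqrt L$ | $\pi a/(\overline E_j+\ell)$ |

The set $\mathcal R$ contains all integers $0\le r\le L^{3/2}$. For each block, it also contains the integers $\lceil e^{\nu\Delta}\rceil$ with $\nu\Delta$ within $d+1$ of that block.

The initial block contributes $O(L\ell)$ points. Block $j\ge1$ contributes $(2/\pi^2)\ell\,\overline E_j+O(\ell^2)$ points. By (5), $|\mathcal R|=\mathcal A(\tau)+O(L^{11/6})$.

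The $O(L)$ intervals in the theorem are those in (2), with $h=e^{-2L}$.

**Step III: verification.** A prior $Q$ as in the theorem is $h$-regular. The conclusion is immediate for $r\le L^{3/2}$.

For $r\ge e^{3L}$, Lemma 3 and (4) bound the extra testing by $C\max\{\sqrt r,hr\}\le e^{-L}r\le\tau(r)$.

Otherwise, $s=\log r$ lies in a block. Apply Lemma 4 with that block's parameters, $f(\zeta)=H_Q(e^\zeta)$ and $t_\nu=\log\lceil e^{\nu\Delta}\rceil$.

The rounding error $|t_\nu-\nu\Delta|$ is at most $e^{-\nu\Delta}\le e^3L^{-3/2}$. This is admissible because $1/\Delta\le2L$. The rectangle lies in $\operatorname{Re}\zeta\le4L$. Its image under the exponential lies in $\Sigma_1$ for the initial block, and in $\Sigma_\eta$ for the others. So (4) allows $M=e^{C\sqrt L}$. Lemma 3 gives $|f(t_\nu)|\le C\delta e^{t_\nu/2}$. Hence, for either row of the table,
$$|H_Q(r)|\le C\delta\sqrt r\log L+e^{-E(s)-\ell/2}.$$
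Since $\sqrt r\,e^{-E(s)}\le\tau(r)$, Lemma 3 yields $k_Q(r)-k_P(r)\le C\delta r\log L+\tau(r)$. ∎

## C Proofs of Theorem 1 and Corollary 3

For an $h$-regular prior with $h\le u_0$, the belief $G_Q(r,k_P(r))=0$ forces $k_Q(r)=k_P(r)$. So Theorem 2, with $\delta=0$, gives the upper bound.

For the lower bound, suppose that $n$ beliefs, with functions $\psi_1,\ldots,\psi_n$, meet the tolerance. The argument has four steps:

* **step I:** if $n$ is too small, find a perturbation of $P$ that no belief detects;
* **step II:** use the tolerance to show that its transform is small near the imaginary axis;
* **step III:** replace the transform there by a convolution;
* **step IV:** show that this convolution cannot be so small.

Put $\vartheta=L^{-1/3}$, $\omega=\pi/2-\vartheta$ and $b=4L^{2/3}$. Let $C_*\ge1$ be a constant chosen at the end. The constants $c,C$ below do not depend on $C_*$, and $L$ is taken large in terms of it.

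**Step I.** Call a block $j\ge1$ *active* if $\underline E_j\ge2C_*\ell$. For an active block, set
$$\Omega_j=\frac2\pi(\underline E_j-C_*\ell)\le L,\qquad B_j'=[j\ell+2b,\ (j+1)\ell-2b].$$
Place $\lfloor(\ell-4b)\Omega_j/\pi\rfloor$ consecutive cells of length $\pi/\Omega_j$ in $B_j'$. Let $V$ be the space of real functions that are constant on each cell and zero elsewhere. There are $O(L^{1/6})$ blocks, so (5) gives
$$\dim V\ge\mathcal A(\tau)-CC_*L^{11/6}.$$
It suffices to prove that $\dim V\le n+1$. Suppose otherwise.

For $y\in V$, let $\mu_y$ be the signed measure whose Lebesgue density at $u=\varsigma e^{-t/2}$ is $y(t)$, and which vanishes on the other side of $u=0$. The sign $\varsigma=\pm1$ is chosen so that $\varsigma\beta_0\le0$. By counting dimensions, there is $y\in V$ with $\|y\|_\infty=1$ such that $\mu=\mu_y$ annihilates $1,\psi_1,\ldots,\psi_n$. Fix an active block $j$ on which $|y|$ attains the value $1$.

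The priors $Q_\pm=P\pm\frac12p_0\mu$ satisfy all the beliefs. They lie between $P/2$ and $3P/2$, so they are $0$-regular. Write $H=H_\mu$. Then $H_{Q_\pm}=\pm\frac12p_0H$, so (4) bounds $H$ throughout each sector.

For each $r$, choose the sign that makes $H_{Q_\pm}(r)$ non-negative. Lemma 3 and (1) give
$$|H(r)|\le C\tau(r)/\sqrt r\le Ce^{-\underline E_j}\qquad\text{for integers $r$ with }\log r\in B_j .$$

**Step II.** We first extend this bound to real $x$ with $j\ell+1\le\log x\le(j+1)\ell-1$. Interpolate $H$ by a polynomial at the $q=\lceil2L/\ell\rceil$ consecutive integers starting at $\lfloor x\rfloor$. At $x$, the Lagrange basis polynomials are bounded by $\binom{q-1}{\nu}$, $0\le\nu<q$. Cauchy's estimate in $\Sigma_1$ gives $|H^{(q)}|/q!\le C(8/x)^q$ between the nodes. Therefore
$$|H(x)|\le C2^qe^{-\underline E_j}+C(8q/x)^q\le e^{\ell-\underline E_j}. \tag{6}$$

Now let $s$ be within $b$ of $B_j'$. Put $a=\pi/2-2\eta$ and $\Lambda=(\underline E_j-\ell)/a$. Consider
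$$H(e^\zeta)\,e^{-(\zeta-s)^2+i\Lambda\zeta}\qquad\text{on }|\operatorname{Re}\zeta-s|\le b/2,\quad 0\le\operatorname{Im}\zeta\le a .$$
Its modulus on the boundary is at most $e^{C\sqrt L-\Lambda a}$. On the bottom this follows from (6), on the top from (4), and on the sides from (4) and $b^2/4\ge L\ge\Lambda a$.

The maximum principle gives $|H(e^{s+i\omega})|\le e^{C\sqrt L-\Lambda(\vartheta-2\eta)}$. Since $\vartheta\ell=\sqrt L$ and $\Lambda\eta\le\sqrt L$,
$$|H(e^{s+i\omega})|\le\exp\big(-\vartheta\Omega_j-(C_*/2-C)\sqrt L\big). \tag{7}$$

**Step III.** Define
$$\chi(\zeta)=\exp\Big(\tfrac{\gamma+1}2\zeta-\tfrac{\sigma^2}2e^\zeta-\varsigma\beta_0e^{\zeta/2}\Big).$$
Completing the square as in Lemma 1 gives
$$|\chi(\zeta)|\le e^{C\sqrt L-|\operatorname{Re}\zeta|/2}\qquad(0\le\operatorname{Im}\zeta\le\omega). \tag{8}$$
For $s$ as in (7), Lemmas 1 and 2 and the substitution $u=\varsigma e^{-t/2}$ give
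$$H(e^{s+i\omega})=\frac{w_0(\varsigma)}2\int\chi(s+i\omega-t)\,y(t)\,dt+O\big(e^{C\sqrt L-\ell/2}\big).$$

Let $y_j$ be the restriction of $y$ to $B_j'$, and put
$$Y(s)=\int\chi(s+i\omega-t)\,y_j(t)\,dt .$$
By (8), the other blocks contribute at most $e^{C\sqrt L-b/2}$ to the preceding integral. Because $\vartheta\Omega_j\le L^{2/3}$, both errors are smaller than the right side of (7). So $Y$ also obeys (7) within $b$ of $B_j'$.

Further away, (8) gives $|Y(s)|\le e^{C\sqrt L-\operatorname{dist}(s,B_j')/2}$. Integrating,
$$\|Y\|_{L^2(\mathbb R)}\le\exp\big(-\vartheta\Omega_j-(C_*/2-C)\sqrt L\big). \tag{9}$$

**Step IV.** Write $\hat f(\xi)=\int f(s)e^{i\xi s}ds$. A contour shift, justified by (8), gives
$$\hat Y(\xi)=e^{\omega\xi}\,\hat\chi(\xi)\,\hat y_j(\xi).$$
Also $\hat\chi(\xi)=2M(\varsigma\beta_0)$, where
$$M(x)=\int_0^\infty v^{\gamma+2i\xi}e^{-\sigma^2v^2/2-xv}\,dv .$$

Integration by parts gives $\sigma^2M''-xM'=(\gamma+1+2i\xi)M$. So $U=|M|^2$ satisfies
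$$\sigma^2U''-xU'=2\sigma^2|M'|^2+2(\gamma+1)U\ge0 .$$
Thus $e^{-x^2/(2\sigma^2)}U'$ is non-decreasing. It tends to $0$ as $x\to+\infty$, so $U'\le0$. Since $\varsigma\beta_0\le0$,
$$|\hat\chi(\xi)|\ge2|M(0)|\ge c\,\big|\Gamma\big(\tfrac{\gamma+1}2+i\xi\big)\big|\ge ce^{-\pi|\xi|/2}.$$
The last step uses $|\Gamma(\frac12+i\xi)|^2=\pi/\cosh\pi\xi$ and $|\Gamma(1+i\xi)|^2=\pi\xi/\sinh\pi\xi$.

Let $c_\nu$ be the values of $y_j$ on its cells, which have length $\Delta=\pi/\Omega_j$. For $0\le\xi\le\Omega_j$,
$$|\hat y_j(\xi)|\ge\frac{2\Delta}\pi\Big|\sum_\nu c_\nu e^{i\nu\Delta\xi}\Big| .$$
The $c_\nu$ are real and $\sum c_\nu^2\ge1$. Parseval's identity therefore gives $\int_0^{\Omega_j}|\hat y_j|^2\ge4/\Omega_j$. By Plancherel's theorem,
$$\|Y\|_{L^2(\mathbb R)}\ge cL^{-1/2}e^{-\vartheta\Omega_j}.$$
This contradicts (9) when $C_*$ is large, which proves Theorem 1. ∎

**Proof of Corollary 3.** For the upper bound, join the lists for the separate requirements.

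For the lower bound, take the direct sum of the spaces $V$, each perturbing $P$ near its own threshold. Let $p_0$ be a lower bound for the density near all the thresholds. In Step I, select the requirement and the block at which the norm is attained. The other perturbations lie a fixed distance from that threshold. By Lemma 1, they contribute at most $e^{C/\eta}|z|e^{-c\sqrt{|z|}}$ to $H(z)$. This is absorbed in the error in Step III, and the rest of the proof is unchanged. ∎

## D Proof of Theorem 3

Put $s_i=2^i/\tau(4^i)$. Since $\tau$ is monotone, $\mathcal S(\tau)$ is comparable to $1/\tau(0)+\sum_{i\ge0}s_i$. Also $s_i\le e^L2^{-i}$, so $\sum_{i>2L}s_i\le C$.

**Step I: upper bound.** Given an interval $T$ and an integer $q\ge1$, cut $T$ at quantiles so that each open cell has $P$-mass at most $P(T)/q$. Fixing the masses of the cells and of their endpoints takes $O(q)$ interval beliefs. Every prior satisfying them obeys
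$$\Big|\int_T\varphi\,d(Q-P)\Big|\le\frac{P(T)}q\operatorname{TV}_T(\varphi), \tag{10}$$
where TV denotes total variation. As $w$ is monotone and the likelihood is unimodal, the variation of their product on $T$ is at most four times the product of their sup norms there.

Impose (2) with $h=e^{-2L}$. As in Appendix B, this settles $r\ge e^{3L}$.

For $r<R_0$, apply (10) on the whole parameter space to get $|G_Q(r,k_P(r))|\le C/q$. The mass in $[-u_0,-u_1]$ gives $-\partial_kG_Q\ge c$. So $q=1+\lceil C/\tau(0)\rceil$ suffices.

It remains to treat $r\ge R_0$ with $4^i\le r<4^{i+1}$ and $4^i\le e^{3L}$. Put $q_i=1+\lceil C's_i\rceil$, where $C'$ is a large constant. Let
$$T_0=\{|u|\le2^{-i}\},\qquad T_j=\{2^{j-i-1}<|u|\le2^{j-i}\}\quad(j\ge1).$$
Both $P$ and $Q$ give $T_j$ mass at most $C2^{j-i}$. On $T_j$ we have $|w|\le C2^{(j-i)\gamma}$ and $K(r,\beta(r),u)\le Ce^{-2^j}$.

Whenever $2^j\le q_i$, impose (10) on each component of $T_j$ with $q=\lceil q_i2^{-j}\rceil$. This takes $O(q_i)$ beliefs in total. For every $j$, using the mass bounds alone when $2^j>q_i$,
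$$\Big|\int_{T_j}wK\,d(Q-P)\Big|\le C\,\frac{2^j}{q_i}\,2^{(j-i)(\gamma+1)}e^{-2^j}.$$
Summing over $j$ gives $|H_Q(r)|\le C/q_i$. By Lemma 3, the extra testing is at most $C2^i/q_i\le\tau(r)$. Summing over $i$, we have used $O(\mathcal S(\tau)+L)$ beliefs.

**Step II: lower bound.** Suppose that $n$ interval beliefs meet the tolerance. They have at most $2n$ endpoints. Let an open interval $T\subset(0,u_0)$ contain $n'$ of these, and let $\varphi$ be $C^1$ on $T$ with $|\varphi'|\ge\lambda>0$.

The endpoints cut $T$ into open cells. In each cell, move the mass of the half where $\varphi$ is smaller to the midpoint of the other half. The resulting prior $Q$ satisfies all the beliefs. By the Cauchy–Schwarz inequality,
$$\int\varphi\,d(Q-P)\ge\frac{p_0\lambda|T|^2}{8(n'+1)}. \tag{11}$$

Take $r=4^i$, $\varphi=wK(r,\beta(r),\cdot)$ and $T=(W2^{-i},2W2^{-i})$, where $W/u_0$ is a large fixed power of two. Let $i$ be at least a sufficiently large constant $i_0$. On $T$,
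$$\varphi\ge cr^{-\gamma/2},\qquad(\log\varphi)'\le C/u-cru+B\sqrt r\le-\sqrt r .$$
The move preserves every probability in (2), so $Q$ is $0$-regular. If this $T$ contains $n_i$ endpoints, (11) gives $H_Q(r)\ge c/(n_i+1)$. Lemma 3 and (1) then give $s_i\le C(n_i+1)$. These intervals $T$ are disjoint, so
$$\sum_{i\ge i_0}s_i\le C(n+L).$$

Finally, $\varphi=we^{-k_P(0)u}$ has derivative bounded away from zero on a small fixed interval to the right of $0$. By (11), some feasible $Q$ has $G_Q(0,k_P(0))\ge c/(n+1)$. Since $|\partial_kG_Q(0,k)|\le C$ for $k_P(0)\le k\le k_P(0)+1$, we obtain $1/\tau(0)\le C(n+1)$.

Each $s_i$ with $i<i_0$ is at most $C/\tau(0)$. Hence $\mathcal S(\tau)\le C(n+L)$. ∎

## E Proofs of Propositions 1 and 2

Let $\operatorname{sl}(\theta_1,\theta_2)$ be the slope of the chord of $\log A$ over $[\theta_1,\theta_2]$. At $k=\lambda r$ the likelihood is $e^{r\varphi_\lambda}$, where $\varphi_\lambda(\theta)=\log A(\theta)-\lambda\theta$ is strictly concave.

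Suppose $0<\theta_1<\theta_*<\theta_2$, and that $Q$ has an atom at $\theta_2$ and no mass in $(\theta_1,\theta_*]$. If $0<\lambda<\operatorname{sl}(\theta_1,\theta_2)$, then $\varphi_\lambda(\theta_2)>\varphi_\lambda(\theta_1)\ge\varphi_\lambda(\theta)$ for all $\theta\le\theta_1$. So $\int we^{r\varphi_\lambda}dQ>0$ for large $r$. This proves
$$\liminf_{r\to\infty}k_Q(r)/r\ge\operatorname{sl}(\theta_1,\theta_2). \tag{12}$$

**Proof of Proposition 1.** Let $\theta_-$ and $\theta_+$ correspond to $y_{j-1}$ and $y_j$. The claimed limit is $\operatorname{sl}(\theta_-,\theta_*)$. By strict concavity, it exceeds $\kappa=(1-x_*)/x_*$.

For the lower bound, choose a feasible prior with one atom per interval. Put the $j$th atom just above $\theta_-$ and the $(j+1)$th just above $\theta_*$, and apply (12).

For the upper bound, let $\lambda>\operatorname{sl}(\theta_-,\theta_*)$. By concavity,
$$\min_{[\theta_-,\theta_+]}\varphi_\lambda>\varphi_\lambda(\theta_*)=\max_{\theta\ge\theta_*}\varphi_\lambda .$$
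Every feasible prior has a fixed positive mass in the $j$th interval, where $w\le w(\theta_+)<0$. Hence, for all large $r$, every feasible prior accepts at $k=\lambda r$. ∎

**Proof of Proposition 2.** Richter's theorem (1957) states that the integrals of $N$ integrable functions against a positive measure can be reproduced by a positive measure with at most $N$ atoms. Apply it to $P$, using the constant $1$, the $n$ belief functions, and the indicators of the first and last thirds of $T$.

This gives a feasible prior $Q$ with at most $n+3$ atoms, including one in each of those thirds. It therefore has consecutive atoms $\theta_1<\theta_2$ in $T$ with
$$\theta_2-\theta_1\ge\frac{|T|}{3(n+2)}.$$
Since $(\log A)''$ is bounded away from zero on $T$, a threshold $\theta_*$ just below $\theta_2$ satisfies $\operatorname{sl}(\theta_1,\theta_2)\ge(1+c_T/n)\kappa$. The claim follows from (12) and $k_P(r)/r\to\kappa$. ∎
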